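\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\title{\LARGE \bf Mean-square consensus of linear agents with Poisson sampled-data exchange: an integral test for directed graphs and the exact maximal rate under balanced switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study linear agents that use their own state continuously, read their neighbors at the ticks of independent Poisson clocks, and hold the last value read. With its local loop closed, each agent is a stable, strictly proper, single-input single-output system $G$ of any order with $G(0)=1$. We attach to it an explicit rate $r^\star(G)$. If every agent samples more slowly than its own $r^\star$, consensus is reached in mean square and almost surely. This holds on every fixed directed graph with a spanning tree, and under every non-anticipating, balanced, uniformly jointly connected switching. For switching the limit is exact: at any higher rate some finite network of copies of the agent diverges in mean square. For identical agents, a rate giving mean-square consensus on all fixed graphs with a spanning tree exists if and only if the step response $h$ satisfies $\int_0^\infty h(1-h)\,dt>0$. This allows arbitrarily high resonance peaks, whereas continuous exchange requires $\|G\|_\infty\le1$. If the integral is negative, some disturbance grows exponentially in mean square along a directed path for any independent, identically distributed stationary renewal clocks with finite variance.

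\section{Introduction}

A consensus protocol is scalable if it can be tuned without knowing the size or the topology of the network. For continuous communication this property is well understood. Let $G$ be the transfer function from the average of an agent's neighbors to its own output. Small-gain conditions on $G$ give consensus on arbitrary directed graphs with a spanning tree, while $\|G\|_\infty>1$ makes long directed rings unstable \cite{fax,lee,lestas}. Many higher-order protocols lie on the wrong side of this line \cite{seiler,tegling}.

Zareh {\em et al.} \cite{zareh} considered double integrators that know their own state at all times and receive their neighbors' states at random instants. They gave sufficient LMI conditions for a known undirected graph and a common clock with bounded intervals. They also observed that sampling changes the collective motion, since the group comes to rest. Unknown spectra and non-simultaneous communication are among the problems they left open. The first was treated by LMIs in \cite{zareh2}.

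Later work mostly regards sampling as a perturbation that is harmless when it is fast enough. Xiao {\em et al.} \cite{xiao} bound the admissible asynchronous intervals in terms of the graph spectrum. Wu {\em et al.} \cite{wu} find a critical interval for single integrators on random networks. For general networked loops, Tabbara and Ne\v si\'c \cite{tabbara} prove stability at high Poisson rates, and Antunes {\em et al.} \cite{antunes} give mean-square tests for a given system with renewal links. Random losses in vehicle strings are studied in \cite{acciani,gordon}.

We ask which agents can reach consensus on \emph{all} networks when each has its own random clock. We keep the information pattern of \cite{zareh} and allow any stable, strictly proper, scalar $G$ with $G(0)=1$. It turns out that random sampling enlarges the class of scalable agents, and that the restriction on the sampling rate is an \emph{upper} bound. The answer is expressed by two numbers,
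\[
J=\frac1{2\pi}\int_\R\frac{1-|G(\ii\omega)|^2}{\omega^2}\,d\omega,\qquad
r^\star=\sup_{\theta}\ \frac1{2\pi}\int_\R\log\Big(1+\theta\,\frac{1-|G(\ii\omega)|^2}{\omega^2}\Big)d\omega ,
\]
where $\theta\ge0$ ranges over the values that keep the argument of the logarithm positive. The first three results below concern independent Poisson clocks.

\begin{itemize}
\item If each agent samples at a rate below its own $r^\star$, consensus holds on every fixed graph with a spanning tree and under every non-anticipating, balanced, uniformly jointly connected switching. Agents and rates may all differ (Theorem~\ref{th:suff}).
\item For identical agents, some rate gives mean-square consensus on all fixed graphs with a spanning tree if and only if $J>0$ (Theorem~\ref{th:class}). The pointwise condition $|G|\le1$ is thus replaced by an average.
\item At every rate above $r^\star$, some finite balanced switching network diverges in mean square (Theorem~\ref{th:switch}).
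\item On directed paths the role of $J$ is not special to Poisson clocks. For independent, identically distributed stationary renewal clocks with finite variance, $J<0$ forces exponential mean-square amplification. If $J>0$ and the intervals are long enough, there is no amplification (Theorem~\ref{th:renewal}).
\end{itemize}

The mechanism is easy to describe. In terms of the step response, $J=\int_0^\infty h(1-h)\,dt$. A neighbor that samples during a transient sees a unit jump split into the parts $h$ and $1-h$. This lowers the sum of the squared jumps by $2h(1-h)$, and $J$ averages that effect over the sampling instant.

Several tools are classical. The Poisson hold conserves expected energy, a form of Wolff's principle \cite{wolff}. Lemma~\ref{le:gain} solves in closed form an instance of the stochastic bounded real problem \cite{hp}, using the Riccati theory of \cite{willems,zdg}. The variance equation in Lemma~\ref{le:ring} is the usual one for multiplicative noise \cite{wb,elia}. Theorem~\ref{th:switch} uses majorization \cite{moa} and the induction behind the local lemma \cite{el}. To our knowledge the formula for $r^\star$, the criterion $J>0$ and the converse theorems are new.

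Section~\ref{sec:not} defines the quantities attached to an agent, and Section~\ref{sec:prob} describes the network. Section~\ref{sec:conv} contains the results. Section~\ref{sec:ex} applies them to PD protocols, and Section~\ref{sec:concl} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Notation and Preliminaries}\label{sec:not}

A topology is a row-stochastic matrix $W=(w_{ij})\in\R^{n\times n}$. Its graph has an arc from $j$ to $i$ when $w_{ij}>0$, and self loops are allowed. We call $W$ \emph{balanced} if it is doubly stochastic. A bar denotes an average over agents, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L_2$ norm in time. The letter $K$ denotes constants that may change from line to line.

An \emph{agent} is a real system $\dot x=Ax+Bu$, $y=Cx$, with scalar $u$ and $y$, such that $A$ is Hurwitz and $G(s)=C(sI-A)^{-1}B$ satisfies $G(0)=1$. Its impulse response is $g$ and its step response is $h$. Put
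\[
f(\omega)=\frac{1-|G(\ii\omega)|^2}{\omega^2},\qquad
\Lambda(\theta)=\frac1{2\pi}\int_\R\log(1+\theta f)\,d\omega .
\]
The function $f$ is rational, has no real pole, and satisfies $\omega^2f\to1$ at infinity. Hence $\Lambda$ is defined on the interval $\Theta=\{\theta\ge0:\ 1+\theta f>0\text{ on }\R\}$. We have $J=\Lambda'(0)$ and $r^\star=\sup_\Theta\Lambda$.

We use two standard integrals. Let $T$ be rational, stable and strictly proper, possibly with complex coefficients, and let its impulse response $\tau$ have $\tau(0)$ real. Then
\begin{equation}\label{eq:int1}
\frac1{2\pi}\int_\R2\,\mathrm{Re}\,T(\ii\omega)\,d\omega=\tau(0),\qquad
\frac1{2\pi}\int_\R\big(|1-T(\ii\omega)|^2-1\big)d\omega=\|\tau\|^2-\tau(0).
\end{equation}
For real Hurwitz matrices $A_1,A_2$ of equal size,
\begin{equation}\label{eq:int2}
\frac1{2\pi}\int_\R\log\left|\frac{\det(\ii\omega I-A_1)}{\det(\ii\omega I-A_2)}\right|^2d\omega=\mathrm{tr}\,A_2-\mathrm{tr}\,A_1 .
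\end{equation}

Let $b=A^{-1}B$, $c=CA^{-1}$ and $X(s)=(sI-A)^{-1}b$. The resolvent identity gives $CX=(G-1)/s$ and $cX=(G-1)/s^2+cb/s$. Therefore
\begin{equation}\label{eq:popov}
f(\omega)=2\,\mathrm{Re}\,cX(\ii\omega)-|CX(\ii\omega)|^2 .
\end{equation}

\begin{lemma}\label{le:lambda}
It holds that $J=\int_0^\infty h(1-h)\,dt$. Exactly one of the following cases occurs, and each defines a number $\theta^\star$.
\begin{enumerate}
\item[(a)] $\|G\|_\infty\le1$. Then $J>0$ and $r^\star=\infty$, and we set $\theta^\star=\infty$.
\item[(b)] $\|G\|_\infty>1$ and $J>0$. Then $\Lambda'$ has a unique zero $\theta^\star\in\Theta$, and $0<r^\star=\Lambda(\theta^\star)<\infty$.
\item[(c)] $J\le0$. Then $\|G\|_\infty>1$, $\Lambda'<0$ on $\Theta\setminus\{0\}$ and $r^\star=0$, and we set $\theta^\star=0$.
\end{enumerate}
\end{lemma}

{\em Proof:} We have $Ce^{At}b=h(t)-1$ and $cb=\int_0^\infty(1-h)\,dt$. By \eqref{eq:int1} and \eqref{eq:popov}, $J=cb-\|1-h\|^2$, which is the stated formula.

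The function $\Lambda$ is strictly concave and $\Lambda(0)=0$. This gives (c). In case (a), $f\ge0$ and $\Lambda(\theta)\to\infty$. In case (b), $\Theta=[0,\theta_1)$ with $\theta_1=-1/\min f$. The function $1+\theta_1f$ vanishes at a point where $f<0$. Hence $\Lambda'(\theta)=\frac1{2\pi}\int f/(1+\theta f)\,d\omega$ tends to $-\infty$ as $\theta\uparrow\theta_1$. \hfill$\square$

\section{Problem Statement}\label{sec:prob}

Consider $n$ agents $(A_i,B_i,C_i)$. Agent $i$ owns a clock $N_i$. Except in Section~\ref{sec:renewal}, the clocks are independent Poisson processes of rates $r_i>0$ with respect to a filtration $(\cF_t)$. At each tick the agent reads the weighted average $v_i$ of its neighbors' outputs and holds it:
\begin{equation}\label{eq:net}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad v_i=\sum_jw_{ij}(t)y_j,\qquad du_i=e_i\,dN_i,
\end{equation}
where $e_i(t)=v_i(t)-u_i(t^-)$. Initial states are $\cF_0$-measurable and square integrable.

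An example is the PD protocol
\begin{equation}\label{eq:pd}
\ddot q_i=-k_pq_i-k_d\dot q_i+\sum_jw_{ij}\big(k_pq_j(\sigma_i(t))+k_v\dot q_j(\sigma_i(t))\big),\qquad k_p,k_d>0,
\end{equation}
where $\sigma_i(t)$ is the last tick of $N_i$ up to time $t$. It has the form \eqref{eq:net} with $y_i=q_i+(k_v/k_p)\dot q_i$. The choices $k_v=k_d$ and $k_v=0$ give the two protocols of \cite{zareh}, now with one clock per agent.

We consider two classes of topologies.
\begin{enumerate}
\item[(F)] $W$ is constant and its graph has a directed spanning tree.
\item[(S)] $W(t)$ is balanced and predictable, so it may depend on past states and ticks. Moreover, there are constants $\ell,\mu>0$ such that, almost surely,
\begin{equation}\label{eq:conn}
\int_t^{t+\ell}\sum_{i,j}w_{ij}(s)(\xi_i-\xi_j)^2ds\ \ge\ \mu\,|\xi-\bar\xi\one|^2\qquad\text{for all }t\ge0,\ \xi\in\R^n .
\end{equation}
\end{enumerate}
The network reaches \emph{mean-square consensus} if $\E|y(t)-\bar y(t)\one|^2\to0$ for every initial state. Our negative results refer to this notion. The positive result controls the stronger quantity
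\[
D=\frac1n\sum_i\big(|z_i|^2+(u_i-\bar u)^2\big),\qquad z_i=x_i+A_i^{-1}B_iu_i ,
\]
which vanishes exactly when all agents are at rest at a common output.

\section{Convergence properties}\label{sec:conv}

We first determine when one sampled agent contracts energy in the mean. We then pass to networks.

\subsection{Stability analysis}

Consider one agent with rate $r$ and a predictable input $v$. Between ticks, $\dot z=Az$ and $u$ is constant. At a tick, $(z,u)$ jumps by $e\,(b,1)$. The output is $y=Cz+u$. For a quadratic form $V(z,u)$, Dynkin's formula gives $\E V(t)-\E V(0)=\E\int_0^t\cL V\,ds$, where
\begin{equation}\label{eq:gen}
\cL V=\dot V+re^2V(b,1).
\end{equation}
Here $\dot V$ is the derivative along $\dot z=Az+b\nu$, $\dot u=\nu$, with $\nu=re$. In particular, if $A^TQ+QA=-2I$, then
\begin{equation}\label{eq:basic}
\cL(u^2)=r(v^2-u^2),\qquad \cL(z^TQz)\le-|z|^2+Ke^2 .
\end{equation}

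\begin{lemma}\label{le:id}
Let $\theta\in\Theta$, $\theta>0$. There are a quadratic form $V_\theta$ and a row vector $k$ such that $A-bk$ is Hurwitz, $|1+kX(\ii\omega)|^2=1+\theta f(\omega)$, $kb=\Lambda(\theta)$, and
\begin{equation}\label{eq:id}
\cL V_\theta=v^2-y^2-\frac{r(\Lambda(\theta)-r)}{\theta}\,e^2-\frac1\theta(re+kz)^2 .
\end{equation}
\end{lemma}

{\em Proof:} Put $\phi(z,\nu)=2\nu\,cz-(Cz)^2$. By \eqref{eq:popov}, the Popov function of the cost $\nu^2+\theta\phi$ for the pair $(A,b)$ is $1+\theta f$. It is positive on $\R\cup\{\infty\}$, and $A$ is Hurwitz. Under these two conditions the associated Riccati equation has a stabilizing solution \cite{willems}, \cite[Ch.~13]{zdg}. That is, there are $P=P^T$ and $k$ with $A-bk$ Hurwitz and
\begin{equation}\label{eq:ric}
\nu^2+\theta\phi(z,\nu)+2z^TP(Az+b\nu)=(\nu+kz)^2\qquad\text{for all }z,\nu .
\end{equation}
Evaluating the Hermitian extension of \eqref{eq:ric} at $(X(\ii\omega),1)$ gives $1+\theta f=|1+kX|^2$. Since $1+kX=\det(sI-A+bk)/\det(sI-A)$, formula \eqref{eq:int2} gives $\Lambda(\theta)=kb$. The cross terms in \eqref{eq:ric} give $k=\theta c+b^TP$, so $\Lambda(\theta)=\theta\,cb+b^TPb$.

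Define
\[
V_\theta=\frac{u^2}r+\big(cb\,u^2-2u\,cz\big)-\frac{z^TPz}\theta .
\]
Then $V_\theta(b,1)=1/r-\Lambda(\theta)/\theta$. The derivatives of the three terms are
\[
2ue,\qquad u^2-y^2-\phi,\qquad \phi+\frac{\nu^2-(\nu+kz)^2}\theta .
\]
Substitution in \eqref{eq:gen}, with $\nu=re$ and $v=u+e$, gives \eqref{eq:id}. \hfill$\square$

\begin{lemma}\label{le:gain}
(a) If $r<r^\star$, there are a positive definite quadratic form $V$ and $\delta>0$ such that
\begin{equation}\label{eq:diss}
\cL V\le v^2-y^2-\delta\,(e^2+|z|^2).
\end{equation}
(b) If $r>r^\star$, there is an input $v$, predictable for the filtration of the clock, such that $\E\|y\|^2>\E\|v\|^2$ from the zero state. It can be chosen bounded, constant on the cells of a finite deterministic partition of a bounded interval, and zero afterwards.
\end{lemma}

{\em Proof:} (a) Choose $\theta$ with $\Lambda(\theta)>r$ and add a small multiple of $z^TQz$ to $V_\theta$. Then \eqref{eq:basic} and \eqref{eq:id} give \eqref{eq:diss}. For $v=0$ we have $e=-u$, and the state tends to zero in mean square. Hence $V(z(0),u(0))\ge\delta\,\E\int_0^\infty(u^2+|z|^2)\,dt$, which is positive for every nonzero initial state.

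(b) Let $\gamma(\theta)=\Lambda(\theta)-\theta\Lambda'(\theta)$. We can choose $\theta>0$ with
\begin{equation}\label{eq:gamma}
\Lambda(\theta)\le\gamma(\theta)<r .
\end{equation}
Indeed, take $\theta=\theta^\star$ in case (b) of Lemma~\ref{le:lambda}, and $\theta$ small in case (c).

Let $\tau(t)=ke^{(A-bk)t}b$. Its transform $T$ satisfies $1-T=(1+kX)^{-1}$, so $|1-T|^2=1/(1+\theta f)$. Since $\tau(0)=\Lambda(\theta)$, formula \eqref{eq:int1} gives $\|\tau\|^2=\gamma(\theta)$. Since $\min f<0$, we also have $\|1-T\|_\infty>1$. Fix $d\in L_2(0,\infty)$ such that $\nu_0=d-\tau*d$ has $\|\nu_0\|>\|d\|$.

Apply the feedback $\nu=re=d-kz(t^-)$. With the martingale $dM=e\,(dN-r\,dt)$,
\[
\nu(t)=\nu_0(t)-\int_{[0,t)}\tau(t-s)\,dM(s),\qquad
\E\nu(t)^2=\nu_0(t)^2+\frac1r\int_0^t\tau(t-s)^2\,\E\nu(s)^2ds .
\]
Thus $\E\|\nu\|^2=r\|\nu_0\|^2/(r-\gamma)$. By \eqref{eq:gamma},
\begin{equation}\label{eq:surplus}
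\E\int_0^\infty\big[r(r-\Lambda)e^2-(re+kz)^2\big]dt=\frac{r-\Lambda}{r-\gamma}\,\|\nu_0\|^2-\|d\|^2>0 .
\end{equation}
Moreover, $\E|z(t)|^2\to0$ by \eqref{eq:basic}.

Now switch at a time $t_1$ to the feedback $e=-\eta u(t^-)$, with $0<\eta<1$. The state then decays exponentially in mean square, and \eqref{eq:basic} gives
\[
\E\int_{t_1}^\infty(e^2+|z|^2)\,dt\le K\big(\E|z(t_1)|^2+\eta\,\E u(t_1)^2\big).
\]
For $t_1$ large and then $\eta$ small, the left side of \eqref{eq:surplus} therefore stays positive. By \eqref{eq:id} it now equals $\theta(\E\|y\|^2-\E\|v\|^2)$.

Finally, \eqref{eq:basic} gives $\E\|y\|^2\le\|G\|_\infty^2\E\|v\|^2$ for all predictable inputs. Bounded predictable step processes are dense among square-integrable predictable ones. So the strict inequality also holds for an input of the stated form. \hfill$\square$

\subsection{Consensus among agents}

\begin{theorem}\label{th:suff}
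Suppose $r_i<r^\star(G_i)$ for every $i$. For every topology in (F) or (S) there are $K,\alpha>0$ with $\E D(t)\le Ke^{-\alpha t}\,\E D(0)$. All outputs converge to one random constant, almost surely and in mean square. For balanced topologies, moreover, $\E D(t)\le\kappa\,\E D(0)$, where $\kappa$ depends only on the set of agent models and rates in use, and not on $n$ or $W$.
\end{theorem}

{\em Proof:} Let $V_i$ be given by Lemma~\ref{le:gain}(a), with a common $\delta$.

\emph{Case A: class (S), or a fixed strongly connected graph.} There is a constant vector $\pi>0$ with $\pi^TW(t)=\pi^T$, and \eqref{eq:conn} holds. Fix $t_0$ and subtract $\bar u(t_0)$ from all $u_i,v_i,y_i$. This gives another solution on $[t_0,\infty)$, with the same $z$, $e$ and $D$. Let $U=\sum_i\pi_iV_i$. Since $v_i^2=\sum_jw_{ij}y_j^2-\sum_jw_{ij}(y_j-v_i)^2$, summing \eqref{eq:diss} gives
\[
\cL U\le-\sum_i\pi_i\Big[\delta(e_i^2+|z_i|^2)+\sum_jw_{ij}(y_j-v_i)^2\Big].
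\]
Hence $\E D(t)\le\kappa\,\E D(t_0)$ for $t\ge t_0$. For $\pi=\one$ we may take as $\kappa$ the largest eigenvalue of the forms $V_i$ divided by the smallest.

Let $\mathcal E=|e|^2+|z|^2+\sum_{i,j}w_{ij}(u_i-u_j)^2$. From $u_j-u_i=(y_j-v_i)+e_i-C_jz_j$ we also get $\E\int_{t_0}^\infty\mathcal E\,dt\le K\E D(t_0)$. For $s\in[t,t+\ell]$, the equation $du_i=e_i\,dN_i$ gives $\E|u(s)-u(t)|^2\le K\E\int_t^{t+\ell}|e|^2$. Applying \eqref{eq:conn} to $\xi=u(t)$ then yields
\[
\E|u(t)-\bar u(t)\one|^2\le K\,\E\int_t^{t+\ell}\mathcal E\,ds .
\]
Consequently $\int_{t_0}^\infty\E D\,dt\le K\E D(t_0)$, and for every $t>0$,
\[
t\,\E D(t_0+t)\le\kappa\int_{t_0}^{t_0+t}\E D\,ds\le\kappa K\,\E D(t_0).
\]
The constants do not depend on $t_0$, so the decay is exponential.

\emph{Case B: a general graph in (F).} Let $R$ be the set of roots, say $1\in R$, and let $F$ be its complement. The agents in $R$ form an autonomous strongly connected network. By Case A its disagreement $D_R$ decays exponentially in the mean.

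The block $W_{FF}$ has spectral radius below one, so $p^T=\one^T(I-W_{FF})^{-1}$ has entries at least one. Put $\tilde y_i=y_i-u_1$ and $U_F=\sum_{i\in F}p_iV_i(z_i,u_i-u_1)$. By convexity,
\[
\sum_{i\in F}p_i(v_i-u_1)^2\le\sum_{j\in F}(p_j-1)\tilde y_j^2+KD_R .
\]
Since $e_1^2\le KD_R$, the jumps of $u_1$ add at most $K(\sqrt{U_FD_R}+D_R)$ to the generator. With \eqref{eq:diss} and Young's inequality we obtain $\cL U_F\le-\delta'U_F+KD_R$ for some $\delta'>0$. Thus $\E D$ decays exponentially.

In both cases $\E e_i^2\le K\E D$ decays exponentially. So $u_i$ converges in mean square. It also converges almost surely, because its expected total variation $r_i\int_0^\infty\E|e_i|\,dt$ is finite. The limits agree since $\E D\to0$. Each $y_i$ has the same limit, since $A_i$ is Hurwitz and $G_i(0)=1$. \hfill$\square$

\subsection{Necessity on fixed graphs}

From now on all agents have the same model and the same clock law.

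\begin{lemma}\label{le:ring}
If $r^2>\theta^\star$, mean-square consensus fails on every sufficiently long directed ring.
\end{lemma}

{\em Proof:} Let $W$ be circulant with $n\ge2$. Write $du=re\,dt+dM$, where the $M_i$ are orthogonal martingales with variance rates $re_i^2$. On a Fourier mode with eigenvalue $\lambda$, the transfer functions from $dM$ to $e$ and to $y$ are $-T_\lambda/r$ and $G/(s+r-r\lambda G)$, where
\[
T_\lambda(s)=1-\frac{s}{s+r-r\lambda G(s)} .
\]
The impulse response $\tau_\lambda$ of $T_\lambda$ has $\tau_\lambda(0)=r$. All columns of a circulant matrix have the same norm. Hence the It\^o isometry gives
\begin{equation}\label{eq:leak}
\E|y(t)-\bar y(t)\one|^2\ge r\int_0^t\kappa_1(t-s)\,\E|e(s)|^2ds,
\end{equation}
with a continuous kernel $\kappa_1\ge0$ that is not identically zero. For $x(0)=0$ and $u(0)=(1,0,\dots,0)^T$ it also gives, for $t>0$,
\begin{equation}\label{eq:volt}
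\E|e(t)|^2=\kappa_0(t)+r\int_0^t\kappa_0(t-s)\,\E|e(s)|^2ds,\qquad \kappa_0=\frac1{nr^2}\sum_\lambda|\tau_\lambda|^2 .
\end{equation}

Suppose the ring of length $n$ reaches mean-square consensus. Second moments solve a linear differential equation with constant coefficients, so the left side of \eqref{eq:leak} decays exponentially. Therefore $\E|e|^2$ is integrable, and integrating \eqref{eq:volt} gives $r\int_0^\infty\kappa_0\,dt<1$. Thus every $T_\lambda$ is stable and $\frac1n\sum_\lambda\|\tau_\lambda\|^2<r$. By \eqref{eq:int1},
\[
\int_\R\Big[\frac1n\sum_{\lambda^n=1}\frac{\omega^2}{|\ii\omega+r-r\lambda G(\ii\omega)|^2}-1\Big]d\omega<0 .
\]

Suppose this holds for infinitely many $n$. The integrand is at least $-1$, and it is $O(\omega^{-2})$ at infinity uniformly in $n$. For $|a_1|\ne|a_2|$, the mean of $|a_1-\lambda a_2|^{-2}$ over the unit circle is $\big||a_1|^2-|a_2|^2\big|^{-1}$. Fatou's lemma therefore gives
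\[
\int_\R\Big[\frac1{|1+r^2f|}-1\Big]d\omega\le0 .
\]
A real zero of $1+r^2f$ would make this integral $+\infty$. Hence $r^2\in\Theta$, and the integral equals $-2\pi r^2\Lambda'(r^2)$. So $\Lambda'(r^2)\ge0$, and $r^2\le\theta^\star$ by Lemma~\ref{le:lambda}. \hfill$\square$

\begin{theorem}\label{th:class}
For identical agents with independent Poisson clocks of a common rate, the following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^\infty h(1-h)\,dt>0$.
\item[(b)] Some rate gives mean-square consensus for all $n$ and all topologies in (F) and (S).
\item[(c)] Some rate gives mean-square consensus for all $n$ and all topologies in (F).
\item[(d)] Some rate gives mean-square consensus on infinitely many directed rings.
\end{enumerate}
\end{theorem}

{\em Proof:} If (a) holds, then $r^\star>0$ by Lemma~\ref{le:lambda}, and Theorem~\ref{th:suff} gives (b). Clearly (b) implies (c), and (c) implies (d). If (a) fails, then $\theta^\star=0$, and Lemma~\ref{le:ring} excludes (d). \hfill$\square$

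\subsection{The exact rate under switching}

For $r>r^\star$, Lemma~\ref{le:gain}(b) provides an input that gains energy. This alone does not make a network unstable, because a balanced network can only supply inputs that are majorized by its outputs. The next lemma, proved in Appendix~A, turns the gain in energy into a strict gain in convex order. Here the clock runs on all of $\R$, and $\sigma(t)$ is its last tick up to $t$.

\begin{lemma}\label{le:cx}
Let $r>r^\star$. There are constants $T_0,c_0>0$ and $L>L_0>0$, and a predictable input $\alpha$ with response $\beta(t)=\int_0^\infty g(s)\alpha(\sigma(t-s))\,ds$, with the following properties.
\begin{enumerate}
\item[(i)] $|\alpha|\le L_0$, and the variation of $\alpha$ on intervals of length $T_0$ is bounded by a constant. Given the clock, $\alpha$ and $-\alpha$ have the same law.
\item[(ii)] $\alpha$ is built from the clock, a time-independent random label, and independent random signs drawn every $T_0$ time units. Given the label, the construction is invariant in law under the shift by $T_0$, and $\alpha(t)$ depends only on the ticks and signs in $[t-T_0,t)$.
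\item[(iii)] $\E(\beta(t)-a)^+\ge\E(\alpha(t)-a)^++c_0$ for all $t$ and all $|a|\le L$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:switch}
If $r>r^\star(G)$, there are a finite $n$, a bounded initial state and a topology in (S) such that
\[
\limsup_{t\to\infty}\frac1t\log\E|y(t)-\bar y(t)\one|^2>0 .
\]
All entries of $W(t)$ can be kept above a positive constant. With Theorem~\ref{th:suff}, this shows that $r^\star$ is the exact threshold for mean-square consensus over the class (S).
\end{theorem}

{\em Proof:} Whenever $\bar v=\bar y$, we have $\bar e=C\bar z$ and
\begin{equation}\label{eq:mean}
d\bar z=(A+rbC)\bar z\,dt+b\,d\bar M,\qquad d\bar u=rC\bar z\,dt+d\bar M .
\end{equation}
Suppose first that $A+rbC$ has an eigenvalue with positive real part. Its eigenvector is not in the kernel of $C$, since $A$ is Hurwitz. Take $n=2$ and $W=\frac12\one\one^T$. For a suitable initial state, $\int_0^\infty e^{-st}\E|e|^2dt=\infty$ for small $s>0$, and \eqref{eq:leak} proves the claim. We may therefore assume that the free solutions of \eqref{eq:mean} grow at most polynomially.

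\emph{Step 1: an auxiliary system.} Take independent copies $(N_i,\alpha_i,\beta_i)$ of the objects in Lemma~\ref{le:cx}. Let $\cF_t$ be generated by the labels and by the ticks and signs up to time $t$. Drive the agents by
\begin{equation}\label{eq:aux}
v_i=e^{\eta t}\alpha_i\quad(t\le0),\qquad v_i=\bar y+e^{\eta t}(\alpha_i-\bar\alpha)\quad(t>0).
\end{equation}
The past only serves to define a bounded initial state. For $t>0$ we have $\bar v=\bar y$, so \eqref{eq:mean} holds. We will realize \eqref{eq:aux} by balanced matrices on events whose probability decays more slowly than $e^{-2\eta t}$.

Divide time into blocks $I_m=[m\ell,(m+1)\ell)$, where $\ell$ is a multiple of $T_0$. Let $\chi_{im}$ be the indicator that $N_i$ has no tick in $((m-2)\ell,(m-1)\ell]$. For $t\in I_m$ put
\[
\tilde\beta_i(t)=(1-\chi_{im})\int_0^\ell g(s)\,\alpha_i(\sigma_i(t-s))\,ds .
\]
Choose $\ell$ large, and then $\eta>0$ small, so that
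\begin{equation}\label{eq:small}
L_0\Big(\|g\|_{L_1}\big(e^{-r\ell}+3\eta\ell\big)+\int_\ell^\infty|g|\,ds\Big)\le\frac{c_0}8 .
\end{equation}
Below, $K$ may depend on $\ell$ and $\eta$, but not on $n$ or on the small parameter $\varepsilon>0$.

\emph{Step 2: good events.} Let $\zeta$ be the first time $t\ge0$ at which $|\bar y|\ge e^{\eta t}$. For $m\ge0$ define two events.
\begin{itemize}
\item $\mathsf A_m$: for all $t\in I_m$ and $|a|\le L$, the averages over $i$ of $\alpha_i(t)$, $(\alpha_i(t)-a)^+$, $(\tilde\beta_i(t)-a)^+$ and $\chi_{im}$ are within $\varepsilon$ of their unconditional expectations.
\item $\mathsf B_m$: $|\bar M(t\wedge\zeta)-\bar M(m\ell\wedge\zeta)|\le\varepsilon e^{\eta m\ell}$ for all $t\in[m\ell,(m+1)\ell]$.
\end{itemize}
Let $\mathsf E_{-1}=\{|(\bar z,\bar u)(0)|\le\varepsilon\}$ and $\mathsf E_m=\mathsf E_{m-1}\cap\mathsf A_m\cap\mathsf B_m$. For $m<-1$ let $\mathsf E_m$ be the sure event.

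The processes in $\mathsf A_0$ are differences of bounded monotone processes, and they are Lipschitz in $a$. The Glivenko--Cantelli argument gives $\Prob(\mathsf A_0)\to1$ as $n\to\infty$. The initial states are independent, bounded and symmetric, so $\Prob(\mathsf E_{-1})\to1$ as well. Up to time $\zeta$ we have $|e_i|\le Ke^{\eta t}$. Doob's inequality then gives $\Prob(\mathsf B_m^c\mid\cF_{m\ell})\le K/(n\varepsilon^2)$.

Fix $p>0$ with $(1-4p)^3\ge\frac12$ and $(1-4p)e^{2\eta\ell}>1$. Given $\varepsilon$, take $n$ so large that $K/(n\varepsilon^2)\le p$ and $\Prob(\mathsf A_0^c)+\Prob(\mathsf E_{-1}^c)\le p$. Freeze the labels at values for which the last inequality holds conditionally. By (ii), each $\mathsf A_m$ then has probability at least $1-p$ and is independent of $\cF_{(m-3)\ell}$, which contains $\mathsf E_{m-4}$. Therefore
\[
\Prob(\mathsf E_m)\ge\Prob(\mathsf E_{m-1})-2p\,\Prob(\mathsf E_{m-4}).
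\]
By induction $\Prob(\mathsf E_m)\ge(1-4p)\Prob(\mathsf E_{m-1})$, so
\begin{equation}\label{eq:surv}
\Prob(\mathsf E_m)\ge(1-4p)^{m+2}.
\end{equation}

\emph{Step 3: realization by balanced matrices.} Work on $\mathsf E_m$, with $0<t<(m+1)\ell$. Summing over blocks gives $|\bar M(t\wedge\zeta)|\le K\varepsilon e^{\eta t}$. Variation of constants in \eqref{eq:mean} and an integration by parts give $|\bar y(t)|\le K\varepsilon e^{\eta t}$ up to time $\zeta$. For small $\varepsilon$ this forces $\zeta\ge(m+1)\ell$. Hence $|e^{-\eta t}v_i-\alpha_i|\le K\varepsilon$.

We have $y_i(t)=\int_0^\infty g(s)v_i(\sigma_i(t-s))\,ds$. If $t\in I_j$, $\chi_{ij}=0$ and $s\le\ell$, then $t-\sigma_i(t-s)\le3\ell$. By \eqref{eq:small},
\[
\frac1n\sum_i|e^{-\eta t}y_i-\tilde\beta_i|\le\frac{c_0}8+K\varepsilon .
\]
Likewise, the unconditional expectation of $|\beta_i-\tilde\beta_i|$ is at most $c_0/8$. Together with (iii), this gives for small $\varepsilon$
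\begin{equation}\label{eq:margin}
\frac1n\sum_i(e^{-\eta t}y_i-a)^+\ge\frac1n\sum_i(\alpha_i-a)^++\frac{c_0}2\qquad(|a|\le L).
\end{equation}

Put $v_i'=\bar y+e^{\eta t}(\alpha_i-\bar\alpha)/(1-\varepsilon)$. Then $\sum_iv_i'=\sum_iy_i$ and $|e^{-\eta t}v_i'-\alpha_i|\le K\varepsilon$. For small $\varepsilon$ we have $|v_i'|\le Le^{\eta t}$, and
\[
\sum_i(v_i'-a)^+\le\sum_i(y_i-a)^+\qquad\text{for every }a\in\R .
\]
For $|a|\le Le^{\eta t}$ this follows from \eqref{eq:margin}. For larger $a$ the left side is zero, and for smaller $a$ it equals $\sum_i(y_i-a)$. By the Hardy--Littlewood--P\'olya theorem \cite{moa}, these inequalities and the equality of the sums give a doubly stochastic $W'$ with $v'=W'y$. The matrix $W=(1-\varepsilon)W'+\frac\varepsilon n\one\one^T$ then satisfies $Wy=v$.

Define $W(t)$ in this way from the auxiliary system, using the solution $W'$ of least Frobenius norm. When there is no solution, put $W(t)=\frac1n\one\one^T$. This process is predictable and balanced, with entries at least $\varepsilon/n$, so it belongs to (S). On $\mathsf E_m$, the network \eqref{eq:net} with this topology and the same initial state coincides with the auxiliary system before time $(m+1)\ell$.

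Finally, \eqref{eq:margin} at $a=0$ and $|\bar y|\le K\varepsilon e^{\eta t}$ give $|y-\bar y\one|^2\ge n(c_0/4)^2e^{2\eta t}$ on $\mathsf E_m$, for small $\varepsilon$. The claim follows from \eqref{eq:surv} and the choice of $p$. \hfill$\square$

\subsection{Other sampling laws}\label{sec:renewal}

One may hope that another clock helps when $J<0$. Let the clocks now be independent stationary renewal processes on $\R$, all with the same law. Their intervals $T_1,T_2,\ldots$ are positive, with mean $\mu$ and finite variance. This covers independent bounded random intervals, and periodic clocks with independent uniform phases, with or without independent packet losses.

Consider the directed path $u_i(t)=y_{i-1}(\sigma_i(t))$, $i\ge1$. It starts from the zero state and is driven by a deterministic $y_0\in L_2$ that vanishes for $t<0$.

Let $\mathcal H$ be the Hilbert space of even, locally absolutely continuous functions with derivative in $L_2(\R)$, modulo constants. Its inner product is $\langle F,H\rangle=\int_\R F'H'$. Define
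\[
(\cS F)(d)=\E F(\sigma(d)-\sigma(0)),\qquad \nabla F(s)=\E F(s+T_1)-F(s),
\]
and let $S_m=T_1+\dots+T_m$, $S_0=0$. The following positivity property is proved in Appendix~B.

\begin{lemma}\label{le:psd}
The operator $\cS$ is self-adjoint on $\mathcal H$, satisfies $0\preceq\cS\preceq I$, and
\begin{equation}\label{eq:psd}
\langle H,\cS F\rangle=\frac2\mu\sum_{m\ge0}\E\big[\nabla H(S_m)\,\nabla F(S_m)\big].
\end{equation}
\end{lemma}

\begin{theorem}\label{th:renewal}
(a) If $J<0$, then for every such renewal law there are $\eta,c_1>0$ and $\rho>1$ such that the input $y_0(t)=e^{-\eta t}$, $t\ge0$, gives $\E\|y_i\|^2\ge c_1\rho^i$ for all $i$.

(b) If $J>0$, there is $\tau_0>0$, depending only on $G$, with the following property. If $T_1\ge\tau_0$ almost surely, then $\E\|y_i\|^2\le\|y_0\|^2$ for all $y_0$ and all $i$.
\end{theorem}

{\em Proof:} Let $R_y(d)=\E\int_\R y(t)y(t+d)\,dt$. Clock $i$ is independent of $y_{i-1}$, and the law of $(\sigma_i(t)-t,\ \sigma_i(t+d)-t)$ does not depend on $t$. By Fubini's theorem, $R_{u_i}=\cS R_{y_{i-1}}$. In particular $\E\|u_i\|^2=\E\|y_{i-1}\|^2$. Also $R_{y_i}=\cG R_{u_i}$, where $\cG$ is the Fourier multiplier $|G|^2$. It is bounded, self-adjoint and nonnegative on $\mathcal H$.

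(a) Let $F=R_{y_0}=e^{-\eta|d|}/(2\eta)$ and $\varphi(\eta)=\E e^{-\eta T_1}$. By \eqref{eq:psd},
\[
\langle F,F\rangle=\frac1{4\eta},\qquad\langle F,\cS F\rangle=\frac{(1-\varphi(\eta))^2}{2\mu\eta^2(1-\varphi(2\eta))}.
\]
Since $1-\varphi(\eta)=\mu\eta-\frac12\eta^2\E T_1^2+o(\eta^2)$, we get $\langle F,(I-\cS)F\rangle\to0$ as $\eta\to0$. By Lemma~\ref{le:psd}, $\|F-\cS F\|_{\mathcal H}$ and $\langle F,\cS(I-\cS)F\rangle$ also tend to zero.

The Fourier transform of $F$ is $1/(\omega^2+\eta^2)$. Therefore
\[
\langle F,(I-\cG)F\rangle=\frac1{2\pi}\int_\R\frac{\omega^4f}{(\omega^2+\eta^2)^2}\,d\omega\to J,\qquad
\|(I-\cG)F\|_{\mathcal H}^2\le\frac1{2\pi}\int_\R\omega^2f^2d\omega<\infty .
\]
It follows that
\[
\langle\cS F,\cG\cS F\rangle-\langle F,\cS F\rangle=-\langle F,\cS(I-\cS)F\rangle-\langle\cS F,(I-\cG)\cS F\rangle\ \to\ -J>0 .
\]
Fix $\eta$ for which the left side is positive. Put $w=\cS^{1/2}F$ and $\mathcal T=\cS^{1/2}\cG\cS^{1/2}\succeq0$. Then $\rho=\langle w,\mathcal Tw\rangle/\langle w,w\rangle>1$. Jensen's inequality for the spectral measure gives
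\[
\langle F,R_{u_{i+1}}\rangle=\langle F,\cS(\cG\cS)^iF\rangle=\langle w,\mathcal T^iw\rangle\ge\rho^i\langle w,w\rangle .
\]
The measure $F''$ has total variation $2$, and $|R_{u_{i+1}}|\le\E\|y_i\|^2$. So the left side is at most $2\E\|y_i\|^2$.

(b) Let $\psi$ be the inverse Fourier transform of $f$. It decays exponentially, and $\psi(0)=J$. Choose $\tau_0$ with $2\sum_{m\ge1}\sup_{t\ge m\tau_0}|\psi(t)|\le J$. Let $u$ be a compactly supported step function with jumps $\Delta_j$ at times $t_j$ that are at least $\tau_0$ apart. By Parseval's identity and diagonal dominance,
\[
\|u\|^2-\|g*u\|^2=\sum_{j,l}\psi(t_j-t_l)\Delta_j\Delta_l\ge0 .
\]
Truncation at ticks extends the inequality to $u_i$. Hence $\E\|y_i\|^2\le\E\|u_i\|^2=\E\|y_{i-1}\|^2$. \hfill$\square$

\section{Examples}\label{sec:ex}

For the PD protocol \eqref{eq:pd} all quantities have closed forms. Let $\Delta=2k_p+k_v^2-k_d^2$. Then
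\[
G(s)=\frac{k_vs+k_p}{s^2+k_ds+k_p},\qquad f(\omega)=\frac{\omega^2-\Delta}{(k_p-\omega^2)^2+k_d^2\omega^2}.
\]
Factoring the numerator of $1+\theta f$ and using \eqref{eq:int2} gives
\[
\Lambda(\theta)=\Big(k_d^2-2k_p+\theta+2\sqrt{k_p^2-\theta\Delta}\Big)^{1/2}-k_d,\qquad J=\frac{k_d^2-k_v^2-k_p}{2k_pk_d}.
\]
There are three regimes.
\begin{itemize}
\item If $k_d^2-k_v^2\ge2k_p$, every Poisson rate gives consensus for all topologies in (F) and (S).
\item If $k_p<k_d^2-k_v^2<2k_p$, continuous exchange is unstable on long directed rings, but slow Poisson exchange works for all topologies in (F) and (S). Here
\[
r^\star=\sqrt{k_v^2+k_p^2/\Delta}-k_d,\qquad\theta^\star=k_p^2/\Delta-\Delta .
\]
\item If $k_d^2-k_v^2\le k_p$, mean-square consensus fails on long directed rings at every Poisson rate.
\end{itemize}

Take the gains $k_p=1$, $k_d=2$ used in \cite{zareh}. The position-only protocol, $k_v=0$, is in the first regime. For $k_v=3/2$ we obtain $r^\star=1/2$, and long rings fail for $r>\sqrt{15}/2$. The full PD protocol, $k_v=k_d$, has $J=-1/(2k_d)<0$ for all gains. It therefore fails on long directed rings at every Poisson rate, and it amplifies disturbances along paths for all the renewal clocks of Theorem~\ref{th:renewal}. This does not conflict with \cite{zareh}, where graphs are undirected.

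The condition $J>0$ does not limit the resonance peak. Fix $a>0$ and let
\[
G(s)=\frac1{s+1}+\frac{a\varepsilon s}{s^2+\varepsilon s+1}.
\]
Then $|G(\ii)|\ge a$. The second term adds to the step response a function with integral $a\varepsilon$ and squared norm $a^2\varepsilon/2$. Hence $J\to1/2$ as $\varepsilon\to0$.

\section{Conclusions and future work}\label{sec:concl}

For stable, strictly proper scalar agents with unit static gain and independent Poisson clocks, the sign of one integral decides whether mean-square consensus can be guaranteed on all directed graphs with a spanning tree. When the sign is positive, each agent can compute a safe rate from its own model. That rate cannot be improved if the topology may switch among balanced graphs.

The following questions are not settled here.

--- For identical agents on fixed graphs, all rates below $r^\star$ work and all rates above $\sqrt{\theta^\star}$ fail. The rates in between are open, as is convergence under switching at $r=r^\star$.

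--- For clocks other than Poisson, including those with bounded intervals, only directed paths are treated, and only for $J\ne0$.

--- The negative results concern second moments. Almost sure consensus may hold under weaker conditions.

\begin{thebibliography}{99}
\bibitem{zareh} M. Zareh, D. V. Dimarogonas, M. Franceschelli, K. H. Johansson, C. Seatzu, ``Consensus in multi-agent systems with second-order dynamics and non-periodic sampled-data exchange,'' arXiv:1407.3006, 2014.
\bibitem{zareh2} M. Zareh {\em et al.}, ``Consensus in multi-agent systems with non-periodic sampled-data exchange and uncertain network topology,'' arXiv:1409.2017, 2014.
\bibitem{fax} J. A. Fax, R. M. Murray, ``Information flow and cooperative control of vehicle formations,'' {\em IEEE Trans. Autom. Control}, 2004.
\bibitem{lee} D. Lee, M. W. Spong, ``Agreement with non-uniform information delays,'' {\em Proc. American Control Conference}, 2006.
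\bibitem{lestas} I. Lestas, G. Vinnicombe, ``Heterogeneity and scalability in group agreement protocols: beyond small gain and passivity approaches,'' {\em Automatica}, 2010.
\bibitem{seiler} P. Seiler, A. Pant, K. Hedrick, ``Disturbance propagation in vehicle strings,'' {\em IEEE Trans. Autom. Control}, 2004.
\bibitem{tegling} E. Tegling, B. Bamieh, H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' {\em Automatica}, 2023.
\bibitem{xiao} F. Xiao, Y. Shi, W. Ren, ``Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays,'' arXiv:1710.02014, 2017.
\bibitem{wu} J. Wu {\em et al.}, ``Sampled-data consensus over random networks,'' arXiv:1503.06714, 2015.
\bibitem{tabbara} M. Tabbara, D. Ne\v si\'c, ``Input-output stability of networked control systems with stochastic protocols and channels,'' {\em IEEE Trans. Autom. Control}, 2008.
\bibitem{antunes} D. Antunes, J. P. Hespanha, C. Silvestre, ``Stability of networked control systems with asynchronous renewal links: an impulsive systems approach,'' {\em Automatica}, 2013.
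\bibitem{acciani} F. Acciani, P. Frasca, G. Heijenk, A. Stoorvogel, ``Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication,'' arXiv:1905.04779, 2019.
\bibitem{gordon} M. A. Gordon, F. J. Vargas, A. A. Peters, ``Mean square stability conditions for platoons with lossy inter-vehicle communication channels,'' arXiv:2205.14582, 2022.
\bibitem{wolff} R. W. Wolff, ``Poisson arrivals see time averages,'' {\em Operations Research}, 1982.
\bibitem{hp} D. Hinrichsen, A. J. Pritchard, ``Stochastic $H^\infty$,'' {\em SIAM J. Control Optim.}, 1998.
\bibitem{willems} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' {\em IEEE Trans. Autom. Control}, 1971.
\bibitem{zdg} K. Zhou, J. C. Doyle, K. Glover, {\em Robust and Optimal Control}, Prentice Hall, 1996.
\bibitem{wb} J. C. Willems, G. L. Blankenship, ``Frequency domain stability criteria for stochastic systems,'' {\em IEEE Trans. Autom. Control}, 1971.
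\bibitem{elia} N. Elia, ``Remote stabilization over fading channels,'' {\em Systems \& Control Letters}, 2005.
\bibitem{moa} A. W. Marshall, I. Olkin, B. C. Arnold, {\em Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
\bibitem{el} P. Erd\H os, L. Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in {\em Infinite and Finite Sets}, North-Holland, 1975.
\bibitem{bb} F. Baccelli, P. Br\'emaud, {\em Elements of Queueing Theory}, 2nd ed., Springer, 2003.
\end{thebibliography}

\section*{Appendix A}

We prove Lemma~\ref{le:cx} by mixing an input that increases the variance with one that increases the range. Since $r^\star<\infty$, we have $\|g\|_{L_1}\ge\|G\|_\infty>1$. Let $v$ and $y$ be the input and output of Lemma~\ref{le:gain}(b). Choose $T_0$ so large that $v$ vanishes after $T_0$ and
\begin{equation}\label{eq:T0}
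\int_0^{T_0}|g|\,ds-\int_{T_0}^\infty|g|\,ds>1 .
\end{equation}
Let $\Phi$ be uniform on $[0,T_0)$. All auxiliary variables are independent of each other and of the clock.

\subsection*{First input}
At each time $\Phi+jT_0$, $j\in\mathbb Z$, restart $v$, using only the later ticks, and multiply it by a fresh random sign. Call the result $\alpha^{(1)}$. For a fixed clock the agent is linear, so the response $\beta^{(1)}$ is the sum of the signed responses. The signs make these orthogonal. The pair $(\alpha^{(1)}(t),\beta^{(1)}(t))$ is bounded and symmetric, its law does not depend on $t$, and
\[
c_2:=\E\beta^{(1)}(t)^2-\E\alpha^{(1)}(t)^2=\frac{\E\|y\|^2-\E\|v\|^2}{T_0}>0 .
\]

\subsection*{Second input}
Extend $\mathrm{sgn}\,g(-t)$ periodically from $(-T_0,0]$, shift it by $\Phi$, and multiply it by a single random sign. Call the result $\alpha^{(2)}$. It is bounded by one and has finitely many jumps per period, since $g$ is analytic. The law of $(\alpha^{(2)}(t),\beta^{(2)}(t))$ is again symmetric and independent of $t$.

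With positive probability the sign is positive, $\Phi$ is as small as we like, and the ticks are as dense as we like in $[-T_0,0]$. By \eqref{eq:T0} there is therefore $\varkappa>0$ with $\Prob(\beta^{(2)}(0)>1+2\varkappa)>0$. The function
\[
\Gamma_2(a)=\E(\beta^{(2)}-a)^+-\E(\alpha^{(2)}-a)^+
\]
is even, bounded and continuous. It is positive for $1\le|a|\le L:=1+2\varkappa$.

\subsection*{The mixture}
Let $Z$ have a smooth even density $p_Z$ that is supported in $[-1-\varkappa,1+\varkappa]$ and positive on $[-1,1]$. Since $G(0)=1$, the input $Z+\delta\alpha^{(1)}$ has response $Z+\delta\beta^{(1)}$. The second derivative of $s\mapsto\E(Z+s-a)^+$ is $p_Z(a-s)$. Taylor's formula gives, uniformly in $a$,
\[
\Gamma_1(a):=\E(Z+\delta\beta^{(1)}-a)^+-\E(Z+\delta\alpha^{(1)}-a)^+=\tfrac12c_2\delta^2p_Z(a)+O(\delta^3).
\]
Let $\alpha=\alpha^{(2)}$ with probability $\delta^{5/2}$, and $\alpha=Z+\delta\alpha^{(1)}$ otherwise. The difference of the two expectations in (iii) is then $(1-\delta^{5/2})\Gamma_1+\delta^{5/2}\Gamma_2$.

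For small $\delta$ this is positive on $|a|\le1$, where the term of order $\delta^2$ dominates. It is also positive on $1\le|a|\le L$, where $\delta^{5/2}\Gamma_2$ dominates the error $O(\delta^3)$. Continuity gives $c_0>0$. For small $\delta$ we also have $|\alpha|\le L_0:=1+\frac32\varkappa$.

The label consists of the choice between the two inputs, $Z$, $\Phi$, and the sign of $\alpha^{(2)}$. Properties (i) and (ii) hold by construction. \hfill$\square$

\section*{Appendix B}

We prove Lemma~\ref{le:psd}. First let $F$ and $H$ be even, smooth and compactly supported. By stationarity $\cS F$ is even. For $d>0$, write $F(\sigma(d)-\sigma(0))-F(0)$ as the sum of its increments at the ticks in $(0,d]$. The ticks have intensity $1/\mu$, and the intervals counted backwards from a typical tick are independent copies $T_1,T_2,\ldots$ Campbell's formula \cite{bb} shows that $\cS F$ is locally absolutely continuous, with
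\[
(\cS F)'(d)=\frac1\mu\sum_{m\ge1}\E\Big[\one_{\{S_{m-1}<d\le S_m\}}\big(F(S_m)-F(S_m-T_1)\big)\Big].
\]
Therefore
\[
\frac\mu2\int_\R H'(\cS F)'=\sum_{m\ge1}\E\Big[\big(H(S_m)-H(S_{m-1})\big)\big(F(S_m)-F(S_m-T_1)\big)\Big].
\]
Write $\tilde F=F+\nabla F$ and $\tilde H=H+\nabla H$, and put
\[
\mathsf a_m=\E(HF)(S_m),\qquad \mathsf b_m=\E(H\tilde F+\tilde HF)(S_m),\qquad \mathsf c_m=\E(\tilde H\tilde F)(S_m).
\]
These sequences are absolutely summable, because the renewal measure is finite on bounded sets. The term $m=1$ of the sum above equals $\mathsf a_1-\mathsf b_0+\mathsf a_0$. For $m\ge2$, conditioning on $T_2+\dots+T_{m-1}$ shows that the term equals $\mathsf a_m-\mathsf b_{m-1}+\mathsf c_{m-2}$. The total is $\sum_{m\ge0}(\mathsf a_m-\mathsf b_m+\mathsf c_m)$, which is \eqref{eq:psd}.

Next, $\nabla F(s)=\int_0^\infty F'(s+t)\Prob(T_1>t)\,dt$. The Cauchy--Schwarz inequality gives $\nabla F(s)^2\le\mu\,\E\int_s^{s+T_1}F'^2$, and hence
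\[
\frac2\mu\sum_{m\ge0}\E\,\nabla F(S_m)^2\le2\sum_{m\ge0}\E\int_{S_m}^{S_{m+1}}F'^2=\langle F,F\rangle .
\]
So the right side of \eqref{eq:psd} is a symmetric nonnegative form on $\mathcal H$ of norm at most one. Even, smooth, compactly supported functions are dense in $\mathcal H$. Hence $\cS F\in\mathcal H$ for these functions, and $\cS$ extends to a self-adjoint operator with $0\preceq\cS\preceq I$.

The extension agrees with the pointwise definition of $\cS$. Indeed, $|F(d)-F(0)|\le\|F\|_{\mathcal H}|d|^{1/2}$ and $\E|\sigma(d)-\sigma(0)|=|d|$, so $(\cS F)(d)-F(0)$ depends continuously on $F\in\mathcal H$. \hfill$\square$

\end{document}
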